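# Least conservative certificates for stochastic programs with side information: when trimmings are optimal, and the sharp rate when they are not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven method for a stochastic program with side information returns a decision and a *certificate*, an upper confidence bound on the conditional expected cost of that decision. We determine how small the certificate can be when costs are bounded and the reliability $1-\beta$ is measured over both the sample and the context.

For convex programs with atomless features, we characterize the deterministic limits, at or above the true optimal cost, of distribution-free certificates. They are exactly the functions that dominate a distributionally robust value over *trimmings* of the conditional distribution that retain, on average, at most a fraction $\beta$ of its mass.

We then let the guarantee rely on $L$-Lipschitz dependence on features in $[0,1]^d$, with $L\ge1$ and an arbitrary unknown feature distribution. The method is given an unverified Lipschitz model whose error $\eta$ is at most the nonparametric rate. For $\beta<1/2$ and any nondegenerate cost, the minimax excess of the certificate with $N$ observations is, up to constants and capped at one,
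$$\eta+\Big(\frac{L^d}{N^2}\Big)^{\frac1{d+4}}+\Big(\frac{L^d}{N}\cdot\frac{\eta^2+N^{-1/2}}{\log(e+N\eta^4)}\Big)^{\frac1{d+2}}.$$
Even a perfect model therefore leaves a curse of dimensionality. For $d\ge4$, certifying such a model takes the $2/3$ power of the sample size needed for nonparametric learning.

## 1. Introduction

A decision maker who observes features before acting wants two things from past data: a good decision for the current context, and a reliable bound on what that decision will cost. Conditional stochastic optimization offers many ways to obtain the first (Ban and Rudin 2019, Bertsimas and Kallus 2020). Distributionally robust optimization (DRO) is the usual route to the second.

Without side information, these bounds are well understood. Van Parys et al. (2021) identify the least conservative one in a large-deviations sense, and Gao (2023) removes the curse of dimensionality from Wasserstein DRO.

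With side information, Esteban-Pérez and Morales (2022) build an ambiguity set from probability trimmings and partial mass transportation; see also Nguyen et al. (2021). Their guarantee requires smoothness constants and deteriorates with the number of features. They raise the question of what it would take to remove that dependence. Later local methods share it (Wang et al. 2024, Fang et al. 2026). The customary explanation is the minimax rate of nonparametric regression. That rate concerns the difficulty of *finding* a good model, and does not say what can be certified once a good model is at hand.

A separate line of work seeks guarantees under no assumptions. For binary responses and atomless features, Barber (2020) finds the optimal, nonvanishing length of distribution-free confidence intervals for the conditional mean. For features with $M$ values, Lee and Barber (2021) show that vanishing length requires $M\ll N^2$, and attain their bound for nearly uniform features. Zhang and Zhu (2026) obtain distribution-free certificates for decisions from conformal ambiguity sets, and optimize within that family of sets. Under smoothness and regular designs, adaptive confidence sets shrink at best at the testing rate, which is $N^{-2/(d+4)}$ for Lipschitz functions (Robins and van der Vaart 2006; see Cai et al. 2014 for coverage at most points).

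We ask for the least conservative certificate among *all* methods, with reliability averaged over contexts. Our contributions are:

1. *Necessity of trimmings.* For convex programs, every valid certificate is bounded below, in a precise probabilistic sense, by a DRO value over trimmings. A Lipschitz assumption does not help while the expected number of close pairs of features in the sample is small (Theorem 1).
2. *Sufficiency of trimmings.* A trimmed problem with a calibrated budget is valid for every distribution and sample size, with no unknown constants (Theorem 2). This yields an exact description of the attainable limiting certificates (Corollary 1).
3. *The sharp rate under smoothness.* We find the minimax excess as a function of the accuracy of an unverified model, including the logarithmic factor (Theorem 3). The constants do not depend on $N$, $d$, $L$ or $\eta$. Above four features, the exponent differs from both the estimation and the testing exponent.
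4. *The transition.* When the features are in fact irrelevant and their distribution is unknown, the trimmed value ceases to be a barrier at $N\asymp L^{2d/3}$ (Corollary 2).

Section 2 sets up the problem and the trimmed method. Section 3 contains the results, and Section 4 concludes. The longer proofs are in the Appendix.

**Notation.** We write $a_+=\max(a,0)$ and $a\wedge b=\min(a,b)$. The Poisson probabilities are $\pi_\lambda(j)=e^{-\lambda}\lambda^j/j!$. The symbol $\lesssim$ hides a constant that depends only on $\beta$.

## 2. Data-driven certificates with side information

### 2.1. Preliminaries and motivation

Let $\xi=(z,y)\sim\mathbb Q$, with features $z\in\mathbb R^d$ and uncertainty $y$ in a Borel set $\mathcal Y\subseteq\mathbb R^{d_y}$. Let $\mu$ be the law of $z$, and $\mathbb Q_z$ the conditional law of $y$. Throughout, the decision set $X\subset\mathbb R^{d_x}$ is compact. The cost $f:X\times\mathcal Y\to[0,1]$ is Borel, and Lipschitz in $x$ uniformly in $y$. Put
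$$J(x,z)=\mathbb E_{\mathbb Q_z}f(x,y),\qquad J^*(z)=\min_{x\in X}J(x,z).$$

A *method* receives $N$ i.i.d. observations from $\mathbb Q$ and an independent context $z\sim\mu$. It returns, measurably and possibly at random, a decision $\widehat x_N$ and a certificate $\widehat J_N$.

**Definition 1 (Validity).** Let $\beta\in(0,1)$. A method is *$\beta$-valid* on a class of laws if, for every $\mathbb Q$ in the class,
$$\mathbb P\big[J(\widehat x_N,z)>\widehat J_N\big]\le\beta. \tag{1}$$

This is the finite sample guarantee of Esteban-Pérez and Morales (2022), averaged over the context. Our lower bounds therefore also apply to methods that meet their guarantee at almost every context, on the same class. Our upper bounds concern (1) only.

For $L<\infty$, let $\mathcal L_L$ be the class of laws such that
$$|J(x,z)-J(x,z')|\le L\|z-z'\|$$
for all $x$, and all $z,z'$ in a set of $\mu$-measure one. Nothing is assumed about $\mu$. The condition holds if $f$ is 1-Lipschitz in $y$ and $z\mapsto\mathbb Q_z$ is $L$-Lipschitz in the 1-Wasserstein metric, a global form of Example 2 in that paper. We let $\mathcal L_\infty$ be the class of all laws.

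### 2.2. Trimmings of the conditional distribution

For $\alpha\in(0,1]$, the trimming set $\mathcal R_{1-\alpha}(P)$ consists of the probability measures $P'\le P/\alpha$. Define the *trimmed value*
$$J_\alpha(z)=\min_{x\in X}\ \sup_{P\in\mathcal R_{1-\alpha}(\mathbb Q_z)}\mathbb E_Pf(x,y),\qquad J_0(z)=\lim_{\alpha\downarrow0}J_\alpha(z).$$

**Assumption 1 (Convexity).** The set $X$ is convex and $f(\cdot,y)$ is convex for every $y$.

**Lemma 1.** *The map $\alpha\mapsto J_\alpha(z)$ is continuous and nonincreasing on $[0,1]$, and $J_1=J^*$. For $\alpha>0$,*
$$J_\alpha(z)=\min_{x\in X,\ t\in[0,1]}\Big\{t+\frac1\alpha\mathbb E_{\mathbb Q_z}(f(x,y)-t)_+\Big\}. \tag{2}$$
*Under Assumption 1, some $P\in\mathcal R_{1-\alpha}(\mathbb Q_z)$ satisfies $\mathbb E_Pf(x,y)\ge J_\alpha(z)$ for all $x$.*

*Proof.* For fixed $x$, the worst trimming keeps the upper $\alpha$-tail of the cost. Thus (2) is the conditional value-at-risk formula of Rockafellar and Uryasev (2002), and it implies continuity. Monotonicity and $J_1=J^*$ follow from the definition. The densities of the trimmings form a convex, weakly compact subset of $L^2(\mathbb Q_z)$, so the last claim follows from the minimax theorem of Sion (1958). ∎

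### 2.3. A trimmed problem with a calibrated budget

Reserve $n$ observations $\xi_1,\dots,\xi_n$. From the others, build any estimate $\widehat{\mathbb Q}_z$ of the conditional law and any measurable level function $\alpha(z)\in(0,1]$. At context $z$, solve
$$\text{(T)}\qquad \min_{x\in X}\ \sup_{P\in\mathcal R_{1-\alpha(z)}(\widehat{\mathbb Q}_z)}\mathbb E_Pf(x,y)$$
in the form (2). Under Assumption 1 this is a convex program. Let $(x(z),t(z))$ be a measurable minimizer, and write the optimal value as $t(z)+c(z)$, so that $c(z)\in[0,1]$. For $\rho>0$ define
$$S_\rho(z,y)=\frac{(f(x(z),y)-t(z))_+}{c(z)+\rho}\in[0,1/\rho].$$
The *budget* $\widehat\rho$ is the unique solution of
$$\frac1\rho+\sum_{i=1}^nS_\rho(\xi_i)=\beta(n+1), \tag{3}$$
whose left side decreases continuously and strictly from $\infty$ to $0$. Method (T) returns
$$\widehat x_N=x(z),\qquad \widehat J_N=t(z)+c(z)+\widehat\rho.$$

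## 3. Optimal finite sample guarantees

### 3.1. The case of no usable smoothness

Let $z,z'\sim\mu$ be independent and set $\kappa=\mathbb P(\|z-z'\|\le1/L)$. In particular, $\kappa=0$ if $L=\infty$ and $\mu$ is atomless.

**Theorem 1 (Trimmings are necessary).** *Suppose that Assumption 1 holds and let $L\in(0,\infty]$. Every method that is $\beta$-valid on $\mathcal L_L$ satisfies, for every $\mathbb Q\in\mathcal L_L$ and every measurable $\alpha(\cdot)$ with values in $[0,1]$,*
$$\mathbb E\Big[\alpha(z)\,\mathbb I\{\widehat J_N<J_{\alpha(z)}(z)\}\Big]\le\beta+2N\sqrt\kappa. \tag{4}$$

The idea is that any trimming could be the true conditional law on a set of contexts that the sample cannot resolve. The proof combines the resampling device of Barber (2020) with the splitting of a law into posteriors, familiar from Bayesian persuasion (Kamenica and Gentzkow 2011).

*Proof.* Fix $\epsilon\in(0,1)$. Enumerate the simple functions $w_k:\mathcal Y\to[0,1]$ that take rational values on a countable algebra generating the Borel sets. For any probability measure, they are $L^1$-dense among the $[0,1]$-valued functions. If $\alpha(z)>0$, Lemma 1 therefore gives a first index $k$ such that
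$$a(z):=\mathbb E_{\mathbb Q_z}w_k\ge(1-\epsilon)\alpha(z),\qquad \min_x\mathbb E_{\mathbb Q_z}[w_kf(x,\cdot)]\ge a(z)\big(J_{\alpha(z)}(z)-\epsilon\big).$$
Set $w(z,\cdot)=w_k$. Where $\alpha(z)=0$, set $w=0$ and $a=0$. The function $w$ is jointly measurable.

Attach to $(z,y)$ a label $\ell\sim\text{Bernoulli}(w(z,y))$, and let $\mathbb Q_{z,\ell}$ be the law of $y$ given $(z,\ell)$. Then $\mathbb P(\ell=1\mid z)=a(z)$. Under $\mathbb Q_{z,1}$, every decision has expected cost at least $J_{\alpha(z)}(z)-\epsilon$.

Draw $M$ independent copies $(z_j,\ell_j)$ of $(z,\ell)$. Call $j$ *isolated* if every other $z_i$ is at distance more than $1/L$ from $z_j$. Define a random law $\mathbb Q'$ as follows. Pick $j$ uniformly and set $z=z_j$. Draw $y$ from $\mathbb Q_{z_j,\ell_j}$ if $j$ is isolated, and from $\mathbb Q_{z_j}$ otherwise.

Almost surely $\mathbb Q'\in\mathcal L_L$. Indeed, two points within distance $1/L$ both keep their original conditional laws, and for all other pairs the Lipschitz inequality holds because $0\le f\le1$.

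Run the method under $\mathbb Q'$. Let $I_0$ be the index of the context and $I_1,\dots,I_N$ the indices of the sample. They are distinct except with probability at most $\binom{N+1}2/M$. Given that they are distinct, averaging over the labels shows that the sample is i.i.d. from $\mathbb Q$ and that $(z_{I_0},\ell_{I_0})$ is an independent copy of $(z,\ell)$. Also, $I_0$ is isolated except with probability at most $(M-1)\kappa$.

The certificate fails whenever $I_0$ is isolated, $\ell_{I_0}=1$ and $\widehat J_N<J_{\alpha(z_{I_0})}(z_{I_0})-\epsilon$. Validity under each realization of $\mathbb Q'$ thus gives
$$\beta\ge(1-\epsilon)\,\mathbb E\big[\alpha(z)\mathbb I\{\widehat J_N<J_{\alpha(z)}(z)-\epsilon\}\big]-\frac{N(N+1)}{2M}-(M-1)\kappa .$$
Take $M=\lceil\sqrt{N(N+1)/(2\kappa)}\,\rceil$, or let $M\to\infty$ if $\kappa=0$. The two error terms total at most $\sqrt{2N(N+1)\kappa}\le2N\sqrt\kappa$. Finally, let $\epsilon\downarrow0$. ∎

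For the converse, measure the error of the estimate in Section 2.3 by
$$\Delta(z)=\sup_{x\in X,\ t\in[0,1]}\big|\mathbb E_{\widehat{\mathbb Q}_z}(f(x,y)-t)_+-\mathbb E_{\mathbb Q_z}(f(x,y)-t)_+\big|.$$

**Theorem 2 (Trimmings are sufficient).**

1. *Method (T) is $\beta$-valid on $\mathcal L_\infty$, for every $n\ge1$ and every choice of $\widehat{\mathbb Q}_z$ and $\alpha(\cdot)$.*
2. *We have $|\widehat J_N-J_{\alpha(z)}(z)|\le\Delta(z)/\alpha(z)+\widehat\rho$. If $\int\alpha\,d\mu\le\beta$, then with probability at least $1-\delta$ over the reserved observations,*
$$\widehat\rho\le s+\sqrt s,\qquad s=\frac1\beta\Big(\int\Delta\,d\mu+\sqrt{\frac{\log(1/\delta)}{2n}}+\frac1n\Big).$$
3. *Take $n=\lfloor N/2\rfloor$ and $\alpha\equiv\beta$. Let $\widehat{\mathbb Q}_z$ be the Euclidean $K_N$-nearest-neighbor estimate, with ties sharing their weight, $K_N\to\infty$ and $K_N/N\to0$. Then $\widehat J_N-J_\beta(z)\to0$ in probability for every $\mathbb Q$.*

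Part 1 uses the exchangeability argument of conformal risk control (Angelopoulos et al. 2024), followed by Markov's inequality as in Zhang and Zhu (2026).

*Proof.* For parts 1 and 2, condition on the unreserved observations.

(1) Complete the context to an observation $\xi_{n+1}=(z,y)$. Let $\rho'$ be the smallest $\rho\ge1/(\beta(n+1))$ with $\sum_{i\le n+1}S_\rho(\xi_i)\le\beta(n+1)$. By (3), $\rho'\le\widehat\rho$. Since $\rho'$ is symmetric in the $n+1$ observations,
$$\mathbb ES_{\widehat\rho}(\xi_{n+1})\le\mathbb ES_{\rho'}(\xi_{n+1})\le\beta.$$
If the certificate fails, the expectation of $S_{\widehat\rho}(\xi_{n+1})$ given $z$ and the sample exceeds one. Markov's inequality gives (1).

(2) The first claim follows from (2). Since $c(z)\le1$,
$$\mathbb E[S_\rho\mid z]\le\frac{\alpha(z)c(z)+\Delta(z)}{c(z)+\rho}\le\frac{\alpha(z)}{1+\rho}+\frac{\Delta(z)}\rho .$$
Fix $\rho=s+\sqrt s$. By Hoeffding's inequality, with probability at least $1-\delta$ the left side of (3) is at most $\beta(n+1)\big(\frac1{1+\rho}+\frac s\rho\big)$. This is at most $\beta(n+1)$ because $\rho^2\ge s(1+\rho)$. Hence $\widehat\rho\le\rho$.

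(3) Stone (1977) proves that the nearest-neighbor estimate of $\mathbb E[\varphi(y)\mid z]$ converges in $L^1$, for every law and every bounded $\varphi$. The functions $(f(x,\cdot)-t)_+$ form a totally bounded set in the supremum norm. Hence $\mathbb E\Delta(z)\to0$, and part 2 applies. ∎

**Corollary 1 (The attainable certificates).** *Suppose that Assumption 1 holds, $\mu$ is atomless, and $u\ge J^*$ is a real-valued measurable function. The following are equivalent.*

- *(a) Some sequence of methods, each $\beta$-valid on $\mathcal L_\infty$, has $\widehat J_N-u(z)\to0$ in probability under $\mathbb Q$.*
- *(b) There is a measurable $\alpha(\cdot)\in[0,1]$ with $\int\alpha\,d\mu\le\beta$ and $u(z)\ge J_{\alpha(z)}(z)$ almost everywhere.*

*Proof.* Assume (a). Let $a(z)=\sup\{\alpha\in(0,1]:J_\alpha(z)>u(z)\}$, with $\sup\emptyset=0$. By continuity and $u\ge J_1$, we have $u(z)\ge J_{a(z)}(z)$. Where $a(z)>0$, we also have $J_{(1-\epsilon)a(z)}(z)>u(z)$. Apply (4) to $(1-\epsilon)a$ and let $N\to\infty$. This gives $(1-\epsilon)\int a\,d\mu\le\beta$ for every $\epsilon\in(0,1)$.

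Assume (b). Run (T) with $n=N$, the fixed kernel $\widehat{\mathbb Q}_z=\mathbb Q_z$, and the levels $(1-1/N)\alpha+\beta/N$. Report the larger of its certificate and $u(z)$. By Theorem 2 and Lemma 1, this method is valid for all laws and converges to $u$ under $\mathbb Q$. ∎

If $J_\alpha(z)$ is strictly decreasing in $\alpha$, an attainable $u\le J_\beta$ forces $\alpha\equiv\beta$, and so $u=J_\beta$. The limit in Theorem 2(3) then cannot be lowered at some contexts without being raised at others.

**Example 1 (Newsvendor).** Let $f(x,y)=h(x-y)_++b(y-x)_+$ on $[0,1]^2$, with $h,b\in(0,1]$. Let demand be uniform and independent of $z$. The order $b/(h+b)$ is optimal for its own worst trimming, and its cost is uniform on $[0,hb/(h+b)]$. Hence $J_\alpha=(2-\alpha)J^*$. At $\beta=0.15$, the limit above exceeds the true cost by 85%.

A Lipschitz assumption changes little in high dimension. For standard Gaussian features and the Euclidean norm, $\kappa\le(e/(2dL^2))^{d/2}$. With $d=40$ and $L=1$, the last term of (4) is below $0.005$ for all $N\le10^{12}$.

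**Remark 1.** The deterministic limit in Corollary 1 matters. If $U$ is an independent uniform variable on $[0,1]$, the proof of Theorem 2(1) shows that the smaller certificate $t(z)+U(c(z)+\widehat\rho)$ is also valid. Theorem 1 covers such methods. For instance, when $\kappa=0$ and $\beta\le1/2$, every valid certificate is at least $J_{2\beta}(z)$ with probability at least $1/2$.

### 3.2. The Lipschitz case with an unverified model

From now on the features lie in $[0,1]^d$ with the maximum norm, and $1\le L<\infty$. A *model* is a function $g:X\times[0,1]^d\to[0,1]$ that is continuous in $x$ and $L$-Lipschitz in $z$. It may come from prior knowledge or be fitted on separate data. Its error is
$$\operatorname{err}(\mathbb Q,g)=\Big(\int\max_x|J(x,z)-g(x,z)|^2\,d\mu(z)\Big)^{1/2}.$$
The method must be valid whether or not the model is accurate, and should be tight when it is. Define
$$r_N(\eta)=\min\bigg\{1,\ \eta+\Big(\frac{L^d}{N^2}\Big)^{\frac1{d+4}}+\Big(\frac{L^d\omega}{N}\Big)^{\frac1{d+2}}\bigg\},\qquad \omega=\frac{\eta^2+N^{-1/2}}{\log(e+N\eta^4)}.$$
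Call the cost *nondegenerate* if $v(P)=\min_x\mathbb E_Pf(x,y)$ is not the same for all laws $P$ on $\mathcal Y$. The next result does not need convexity.

**Theorem 3 (Sharp rate of certification).**

1. *For every model $g$ there is a method, $\beta$-valid on $\mathcal L_L$, with the following property. For all $\eta\in[0,1]$ and all $\mathbb Q\in\mathcal L_L$ with $\operatorname{err}(\mathbb Q,g)\le\eta$,*
$$\mathbb E|\widehat J_N-J^*(z)|+\mathbb E\big[J(\widehat x_N,z)-J^*(z)\big]\le C\,r_N(\eta).$$
*The method does not use $\eta$, and $C$ depends only on $\beta$.*
2. *Let $\beta<1/2$ and let the cost be nondegenerate. There are a model $g_0$, constant in $z$, and a constant $c>0$, both depending only on $\beta$ and the decision problem, with the following property. For $0\le\eta\le1\wedge(L^d/N)^{1/(d+2)}$, every method that is $\beta$-valid on $\mathcal L_L$ satisfies*
$$\sup_{\mathbb Q\in\mathcal L_L:\ \operatorname{err}(\mathbb Q,g_0)\le\eta}\mathbb E\big(\widehat J_N-J^*(z)\big)_+\ge c\,r_N(\eta).$$

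The proof is in Appendices A.1 and A.2. The restriction on $\eta$ says that the model is at least as accurate as the minimax rate of Lipschitz regression.

For fixed $L$ and $d\le4$, the rate is $\eta+N^{-2/(d+4)}$. For fixed $L$ and $d>4$, there are three regimes.

| Model error $\eta$ | Minimax excess of the certificate |
|---|---|
| up to $N^{-1/4}$ | $N^{-3/(2d+4)}$ |
| from $N^{-1/4}$ to $(N\log N)^{-1/d}$ | $\big(\eta^2/[N\log(e+N\eta^4)]\big)^{1/(d+2)}$ |
| from $(N\log N)^{-1/d}$ to $N^{-1/(d+2)}$ | $\eta$ |

So a model can be certified at its true accuracy only down to $(N\log N)^{-1/d}$. Further accuracy helps only partly, and below $N^{-1/4}$ it no longer improves the rate. For $d\ge4$, an excess $\varepsilon$ with a perfect model takes of order $\varepsilon^{-2(d+2)/3}$ observations, against $\varepsilon^{-(d+2)}$ for nonparametric learning.

This gives a precise answer to the question of dimension for guarantees of the form (1). If the guarantee rests on Lipschitz continuity alone, the curse persists even when the features are irrelevant and the decision maker has guessed so.

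### 3.3. The transition between the two cases

**Corollary 2.** *Suppose that Assumption 1 holds. Fix $d$ and a law $P_0$ on $\mathcal Y$, and let $L=L_N$. Consider the laws $\mu\otimes P_0$, for which $J^*$ and $J_\alpha$ are constants.*

1. *If $N/L^{2d/3}\to\infty$, some methods $\beta$-valid on $\mathcal L_L$ satisfy $\sup_\mu\mathbb E|\widehat J_N-J^*|\to0$.*
2. *If $N/L^{2d/3}\to0$, all methods $\beta$-valid on $\mathcal L_L$ satisfy, for every $\alpha\in(0,1)$,*
$$\limsup_{N\to\infty}\ \inf_\mu\ \mathbb P(\widehat J_N<J_\alpha)\le\beta/\alpha.$$

In the second case, no valid certificate converges, uniformly in $\mu$, to a number below $J_\beta$. Method (T) with $\widehat{\mathbb Q}_z=P_0$ and $\alpha\equiv\beta$ converges uniformly to $J_\beta$, by Theorem 2(2).

## 4. Conclusions

Trimmings entered conditional stochastic optimization as a modeling device. For bounded convex programs with atomless features, they turn out to describe exactly the limiting certificates that can be guaranteed without assumptions. Lipschitz continuity eventually allows smaller certificates, at the rate given by Theorem 3.

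Two limits of scope should be kept in mind. The positive results average reliability over contexts. The lower bound in Theorem 3 is a worst case over feature distributions, and does not rule out faster rates when the feature distribution is known or restricted.

## Appendix A. Proofs of theoretical results

Products of residuals within cells are used by Lee and Barber (2021). The alternating weights in A.1 adapt the smoothed Good–Toulmin idea of Orlitsky et al. (2016). Hiding light sites behind heavy ones is the source of the exponent $2/3$ in closeness testing (Chan et al. 2014). Moment matching for Poisson mixtures follows Wu and Yang (2019), and Canonne et al. (2022) study a related loss due to tolerance in distribution testing.

### A.1. Proof of Theorem 3(1)

Let $\nu=N/2$ and draw $N'\sim\text{Poisson}(\nu)$. If $N'>N$, return any decision and the certificate 1. This never fails, and it happens with probability at most $2/N\le2r_N(\eta)$. It therefore suffices to analyze a method that uses the first $N'$ terms of an infinite i.i.d. sample.

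For integers $1\le k\le\lceil\log(e+N)\rceil$, set
$$\varepsilon_k=\Big(\frac{L^d}{N^2}\Big)^{\frac1{d+4}}+\Big(\frac{L^de^k}{kN^{3/2}}\Big)^{\frac1{d+2}},\qquad m_k=\max\{1,\lfloor L/\varepsilon_k\rfloor\},\qquad M_k=m_k^d.$$

**Step 1: a statistic for each $k$.** Partition $[0,1]^d$ into $M_k$ cubes of side $1/m_k$. For a cube $A$, let $x_A$ minimize $g$ at its center. An observation in $A$ has residual
$$e_i=f(x_A,y_i)-g(x_A,z_i)\in[-1,1].$$
Let $\delta_A$ be the mean residual given $z_i\in A$; cubes of measure zero are ignored. The counts $n_A$ are independent Poisson variables with means $\lambda_A=\nu\mu(A)$. Let $U_A$ be the average of $e_ie_{i'}$ over pairs $i\ne i'$ in $A$, with $U_A=0$ if $n_A\le1$. Define
$$\widehat T_k=\sum_{A:\,n_A\ge2}n_A\,b(n_A-1)\,U_A,\qquad b(j)=1-\frac{(-k)^jj!}{(2j+1)!}.$$

Since $b(0)=0$ and $j\pi_\lambda(j)=\lambda\pi_\lambda(j-1)$,
$$T_k:=\mathbb E\widehat T_k=\sum_A\lambda_A\phi(\lambda_A)\delta_A^2,\qquad \phi(\lambda)=\sum_j\pi_\lambda(j)b(j)=1-e^{-\lambda}\frac{\sin\sqrt{k\lambda}}{\sqrt{k\lambda}}.$$
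The elementary bounds $-1\le(\sin s)/s\le1-(s^2\wedge1)/7$ give
$$\tfrac17(1\wedge k\lambda)\le\phi(\lambda)\le2. \tag{5}$$

We next bound the variance. Given $n_A\ge2$, the variance formula for U-statistics yields
$$n_A^2\operatorname{Var}(U_A\mid n_A)\le n_A^2\,\frac{4(n_A-2)\delta_A^2+2}{n_A(n_A-1)}\le4n_A\delta_A^2+4.$$
The conditional mean of $n_AU_A$ is $\delta_A^2n_A\mathbb I\{n_A\ge2\}$. It is a $2\delta_A^2$-Lipschitz function of $n_A$, so its variance is at most $4\lambda_A\delta_A^2$. Hence
$$\operatorname{Var}(n_AU_A)\le8\lambda_A\delta_A^2+4(1\wedge\lambda_A).$$

Because $(2j+1)!\ge4^j(j!)^2$ and $j+1\le2^j$,
$$(j+1)|b(j)-1|\le(k/2)^j/j!\le e^{k/2}.$$
The summand for $A$ thus differs from $n_AU_A$ by at most $e^{k/2}\mathbb I\{n_A\ge2\}$. Its variance is at most $16\lambda_A\delta_A^2+(8+2e^k)(1\wedge\lambda_A)$. By (5), $\lambda_A\delta_A^2\le(1\wedge\lambda_A)+7\lambda_A\phi(\lambda_A)\delta_A^2$. Summing over the independent cubes gives
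$$\operatorname{Var}\widehat T_k\le112\,T_k+11e^k(M_k\wedge N). \tag{6}$$

**Step 2: the method and its validity.** Put
$$\overline T_k=2(\widehat T_k)_++\frac{234\,e^k}{\beta}\sqrt{M_k\wedge N},\qquad \widehat\rho_k=\frac{2L}{m_k}+\frac2{\beta\nu}\sqrt{7\,\overline T_k\Big(\nu+\frac{M_k}k\Big)}.$$
Choose $\widehat k$ to minimize $\widehat\rho_k$, and let $A$ be the cube of that partition containing $z$. Return
$$\widehat x_N=x_A,\qquad \widehat J_N=1\wedge\big(g(x_A,z)+\widehat\rho_{\widehat k}\big).$$

Apply Chebyshev's inequality with failure probability $\beta_k=2^{-k-1}\beta$. Using (6) and $\sqrt{112T_k/\beta_k}\le T_k/2+56/\beta_k$, we obtain
$$T_k\le2\widehat T_k+\frac{112}{\beta_k}+2\sqrt{\frac{11e^k(M_k\wedge N)}{\beta_k}}\le\overline T_k$$
for all $k$ simultaneously, with probability at least $1-\beta/2$. On this event, Cauchy–Schwarz and (5) give
$$\Big(\sum_A\mu(A)|\delta_A|\Big)^2\le\frac{T_k}{\nu^2}\sum_A\frac{\lambda_A}{\phi(\lambda_A)}\le\frac{7\,\overline T_k}{\nu^2}\Big(\nu+\frac{M_k}k\Big).$$
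By Markov's inequality, the cubes with $\delta_A>\widehat\rho_k-2L/m_k$ have total measure at most $\beta/2$. The function $J(x_A,\cdot)-g(x_A,\cdot)$ is $2L$-Lipschitz, so it is at most $\delta_A+2L/m_k$ almost everywhere on $A$. Since $\widehat k$ does not depend on $z$, this proves (1).

**Step 3: the excess.** Write $D(z)=\max_x|J(x,z)-g(x,z)|$. For $z\in A$ we have $g(x_A,z)\le\min_xg(x,z)+L/m_k$. Hence both $|\widehat J_N-J^*(z)|$ and $J(\widehat x_N,z)-J^*(z)$ are at most $2D(z)+2\widehat\rho_{\widehat k}$. As $\mathbb ED(z)\le\eta$, it remains to bound $\mathbb E\widehat\rho_k$ for one value of $k$.

Take the least $k\ge1$ with $e^k\ge\sqrt N\eta^2$. It lies in the allowed range and satisfies
$$e^k\le e(1+\sqrt N\eta^2),\qquad k\ge\tfrac13\log(e+N\eta^4).$$
Thus $1\wedge(\eta+\varepsilon_k)\lesssim r_N(\eta)$. If $\varepsilon_k>1$, the claim is trivial. Otherwise $L/m_k\le2\varepsilon_k$ and $M_k\le(L/\varepsilon_k)^d$, so
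$$\frac{\sqrt{M_k}}N\le\varepsilon_k^2,\qquad\frac{M_ke^k}{kN^{3/2}}\le\varepsilon_k^2.$$
By (5) and Jensen's inequality, $T_k\le N\eta^2$. By (6), $\mathbb E\overline T_k\lesssim N\eta^2+e^k\sqrt{M_k\wedge N}$. Therefore
$$\begin{aligned}\mathbb E\Big(\widehat\rho_k-\frac{2L}{m_k}\Big)^2&\lesssim\Big(1+\frac{M_k}{Nk}\Big)\Big(\eta^2+\frac{e^k\sqrt{M_k\wedge N}}N\Big)\\&\lesssim\eta^2+\frac{\sqrt{M_k}}N+\frac{M_ke^k}{kN^{3/2}}\lesssim\eta^2+\varepsilon_k^2.\end{aligned}$$
Hence $\mathbb E\widehat\rho_k\lesssim\eta+\varepsilon_k$. Both quantities in the theorem are also at most one, which completes the proof. ∎

### A.2. Proof of Theorem 3(2)

**Step 1: a family of laws.** The function $v$ is concave and continuous along segments. Choose $P',P''$ with $v(P')<v(P'')$. For small $q\in(0,1/2]$, put
$$P_\theta=(1-q(1+\theta))P'+q(1+\theta)P'',\qquad|\theta|\le1,$$
so that $v_0:=v(P_0)<v(P'')$. With $c_f=q(v(P'')-v_0)$, concavity gives
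$$v(P_\theta)\ge v_0+c_f\theta,\qquad v(P_{-\theta})\le v_0\qquad(0\le\theta\le1). \tag{7}$$
Let $g_0(x,z)=\mathbb E_{P_0}f(x,y)$. To draw from $P_\theta$, first draw a sign $s=\pm1$ with mean $\theta$, and then draw from $P_s$. When bounding distances between samples, we may assume that these signs are observed.

For $\varepsilon\in(0,1/2]$, set
$$\gamma=\frac{1/2-\beta}{24},\qquad\nu=\frac{8N}\gamma,\qquad M=\lceil(L/\varepsilon)^d\rceil,\qquad\lambda_0=\frac\nu M.$$
The cube contains $M$ sites at mutual distance at least $\varepsilon/L$. Any law whose features lie on these sites, with conditional laws $P_{\theta_i}$ and $|\theta_i|\le\varepsilon$, belongs to $\mathcal L_L$. Its squared model error is at most $\sum_i\mu_i\theta_i^2/4$, where $\mu_i$ is the mass of site $i$.

We show that the supremum in the theorem is at least $\gamma c_f\varepsilon$ under any one of the following conditions.

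- **(A)** $\varepsilon\le\eta$ and $\lambda_0\varepsilon^2\le\gamma^2$.
- **(B)** $\nu\lambda_0\varepsilon^4\le\gamma^2$.
- **(C)** For some integer $K\ge0$, with $\sigma=66K\lambda_0$,
$$\lambda_0\le1,\qquad\sigma\le\gamma,\qquad\sigma\varepsilon^2\le\gamma\eta^2,\qquad50\,\nu\lambda_0^2\varepsilon^4\le\gamma^3e^{2K}.$$

Let $\mathcal E=\{\widehat J_N\ge v_0+c_f\varepsilon\}$, and let $\theta_*$ be the parameter at the site of the context. By (7), the certificate fails on $\mathcal E^c\cap\{\theta_*=\varepsilon\}$. Its excess is at least $c_f\varepsilon$ on $\mathcal E\cap\{\theta_*\le0\}$.

**Step 2: condition (A).** Take $\mu$ uniform on the sites and independent symmetric $\theta_i=\pm\varepsilon$. All these laws have error at most $\eta$. Flipping one $\theta_i$ changes the law of the sample by at most $4N\varepsilon^2/M$ in relative entropy. By Pinsker's inequality, the change is at most $\gamma$ in total variation. Validity gives $\mathbb P(\mathcal E\mid\theta_*=\varepsilon)\ge1-2\beta$. Thus
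$$\mathbb P(\mathcal E,\ \theta_*=-\varepsilon)\ge(1-2\beta-\gamma)/2\ge\gamma.$$

**Step 3: two priors under (B) or (C).** Each site independently receives a rate $\Lambda_i>0$ and a parameter $\theta_i$. We set $\mu_i=\Lambda_i/\Lambda$, where $\Lambda=\sum_i\Lambda_i$. A *biased* site has $\theta_i=\pm\varepsilon$ with equal probabilities, and any other site has $\theta_i=0$. The priors $H_0$ and $H_1$ give the rates the same law and differ in which sites are biased.

Consider first a sample of size $N'\sim\text{Poisson}(\Lambda)$. The data at different sites are then i.i.d., each consisting of a count $j$ and a list of $j$ signs. Relative to fair signs, a biased site has likelihood ratio
$$R_j=\frac12\prod_{i\le j}(1+\varepsilon s_i)+\frac12\prod_{i\le j}(1-\varepsilon s_i).$$
Under fair signs,
$$V_j:=\mathbb E(R_j-1)^2=\frac{(1+\varepsilon^2)^j+(1-\varepsilon^2)^j}2-1\le2^j\varepsilon^4,\qquad V_0=V_1=0.$$
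Let $\chi^2$ denote the chi-square divergence of $H_1$ from $H_0$ at one site.

*Under (B),* all sites have rate $\lambda_0$ and are called *light*. They are all biased under $H_1$, and none is biased under $H_0$. Then $1+\chi^2=\cosh(\lambda_0\varepsilon^2)$, so $(1+\chi^2)^M\le e^{\gamma^2}$.

*Under (C),* introduce the nodes $\lambda_l=l^2/(20K)$ for $l=1,\dots,K$; there are none if $K=0$. They exceed $\lambda_0$ because $\sigma\le\gamma$. Let $p_l$ be their Lagrange basis polynomials, and put
$$w_l=e^{\lambda_l-\lambda_0}(\lambda_0/\lambda_l)^2\,p_l(\lambda_0).$$
We have
$$|p_l(\lambda_0)|\le|p_l(0)|=\frac{2(K!)^2}{(K-l)!\,(K+l)!}=2\prod_{i=1}^l\Big(1-\frac l{K+i}\Big)\le2e^{-l^2/(2K)}.$$
Hence $|w_l|\le2(\lambda_0/\lambda_l)^2$. It follows that $\sum_l|w_l|\lambda_l\le\sigma\lambda_0$ and $\sum_l|w_l|\le\sigma$.

Give each site a type, with probability proportional to the weight below.

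| Type | Weight | Rate | Biased under |
|---|---|---|---|
| light | $1$ | $\lambda_0$ | $H_1$ |
| node $l$ with $w_l<0$ | $-w_l$ | $\lambda_l$ | $H_1$ |
| node $l$ with $w_l>0$ | $w_l$ | $\lambda_l$ | $H_0$ |
| background | $\gamma\lambda_0$ | exponential with mean 1 | neither |

Let $W\in[1,1+2\gamma]$ be the total weight. The probabilities of an outcome $(j,s)$ under the two priors differ by $W^{-1}D_j2^{-j}(R_j(s)-1)$, where
$$D_j=\pi_{\lambda_0}(j)-\sum_lw_l\pi_{\lambda_l}(j)=\frac{e^{-\lambda_0}\lambda_0^2}{j!}\Big(\lambda_0^{j-2}-\sum_lp_l(\lambda_0)\lambda_l^{j-2}\Big).$$
Interpolation is exact for degrees below $K$, so $D_j=0$ for $2\le j\le K+1$. For $K\ge1$,
$$\sum_{j\ge K+2}2^j|D_j|\le\frac{4\lambda_0^2(1+2K)}{(K+1)(K+2)}\sum_{i\ge K}\frac{(K/10)^i}{i!}\le2\lambda_0^2\sum_{i\ge K}\Big(\frac e{10}\Big)^i\le5\lambda_0^2e^{-K}.$$
The final bound also holds for $K=0$, since $\lambda_0\le1$ and $\sum_{j\ge2}2^j/j!<5$.

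A background site has count $j$ with probability $2^{-j-1}$. So the $H_0$-probability of $(j,s)$ is at least $W^{-1}\gamma\lambda_02^{-2j-1}$, and
$$\chi^2\le\frac2{\gamma\lambda_0}\sum_{j\ge2}2^jD_j^2V_j\le\frac{50\,\lambda_0^3\varepsilon^4e^{-2K}}\gamma. \tag{8}$$
By (C), we again have $(1+\chi^2)^M\le e^{\gamma^2}$.

Under either condition, the site data are therefore within $\gamma$ in total variation. The same holds for the ordered Poisson samples, which are obtained by interleaving the site data at random.

**Step 4: from the priors to the certificate.** The following estimates hold under (C), and trivially under (B).

- A site is not light with probability at most $2\gamma$. By Markov's inequality, at least half of the sites are light except with probability $4\gamma$. Hence $\mathbb P(\Lambda<\nu/2)\le4\gamma$.
- If $\Lambda\ge\nu/2$, Chebyshev's inequality gives $\mathbb P(N'\le N\mid\Lambda)\le4/\Lambda\le\gamma$. Hence $\mathbb P(N'\le N)\le5\gamma$.
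- The sites that are not light have expected total rate at most $2\gamma\nu$. So the context is light except with probability $8\gamma$.
- Under $H_0$, the biased sites have expected total rate at most $\sigma\nu$. By Markov's inequality, the model error exceeds $\eta$ with probability at most $5\gamma$. If there are no nodes, the error is zero.

Run the method on the first $N$ terms of an i.i.d. sequence, and use the features of term $N+1$ as the context. Validity gives
$$\mathbb P_1(\mathcal E)\ge\tfrac12(1-8\gamma)-\beta=20\gamma.$$
The event $\mathcal E\cap\{N'>N\}$ is determined by the Poisson sample and the method's own randomness. Therefore $\mathbb P_0(\mathcal E)\ge20\gamma-5\gamma-\gamma=14\gamma$.

With $H_0$-probability at least $14\gamma-8\gamma-5\gamma=\gamma$, the event $\mathcal E$ occurs, $\theta_*=0$, and the model error is at most $\eta$. This proves the bound $\gamma c_f\varepsilon$.

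**Step 5: choice of $\varepsilon$.** Let
$$r_1=\eta,\qquad r_2=(L^d/N^2)^{1/(d+4)},\qquad r_3=(L^d\omega/N)^{1/(d+2)}.$$
Put $r=1\wedge\max_ir_i\ge r_N(\eta)/3$ and $\psi=N(r/L)^d$. Take $\varepsilon=c_0r$ with $c_0\le1/2$, so that $\lambda_0\le8c_0\psi/\gamma$. In each case below, the stated condition holds once $c_0$ is small enough in terms of $\beta$ alone.

- If $r_1$ is largest, the restriction on $\eta$ gives $\psi r^2\le1$. Then (A) holds.
- If $r_2$ is largest, then $N\psi r^4\le1$. Then (B) holds.
- If $r_3$ is largest, then $\psi r^2\le\omega$ and $\psi\le\psi_3:=N(r_3/L)^d=\omega/r_3^2$. There are two subcases.
  - Suppose $N\eta^4\le1$, so that $N\omega^2\le4$. The inequality $r_3\ge r_2$ reads $N\psi_3r_3^4\ge1$, that is, $\psi_3\le N\omega^2\le4$. Then (C) holds with $K=0$.
  - Suppose $N\eta^4>1$, and take $K=\lceil\log(e+N\eta^4)\rceil$. Then $K\omega\le4\eta^2$, $K\psi\le4\eta^2/r_3^2\le4$ and $N\omega^2\le4e^K$. Again (C) holds.

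The theorem follows with $c=\gamma c_fc_0/3$. ∎

### A.3. Proof of Corollary 2

Part 1 is Theorem 3(1) with $g=\mathbb E_{P_0}f$ and $\eta=0$.

For part 2, use Lemma 1 to write $P_0=\alpha P_++(1-\alpha)P_-$ with $v(P_+)\ge J_\alpha$. Fix a small $\gamma>0$. Take $M=\lceil L^d\rceil$ sites at mutual distance at least $1/L$, so that any assignment of conditional laws lies in $\mathcal L_L$. Use the light and background types of A.2, with $K=0$, $\nu=8N/\gamma$ and $\lambda_0=\nu/M\to0$.

Signs are now positive with probability $\alpha$, and they select $P_+$ or $P_-$. Under $H_0$ all signs are independent, so every law has the form $\mu\otimes P_0$. Under $H_1$, each light site draws one sign and uses it for all its observations.

The first inequality in (8) still holds, now with $V_0=V_1=0$ and $V_j\le\alpha^{2-j}+(1-\alpha)^{2-j}$. It gives
$$M\chi^2=O(M\lambda_0^3)=O(N^3/M^2)\to0.$$
For large $N$, Step 4 then shows that $F=\{\widehat J_N<J_\alpha\}$ satisfies $\mathbb P_1(F)\ge\mathbb P_0(F)-6\gamma$.

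Except with probability $12\gamma+2N/M$, the context falls on a light site that is absent from the sample. The sign of such a site is independent of the method's input. If that sign is positive and $F$ occurs, the certificate fails. Hence
$$\beta\ge\alpha\big(\mathbb P_0(F)-18\gamma-2N/M\big).$$
Since $\mathbb P_0(F)$ is an average over feature laws $\mu$, the claim follows by letting $N\to\infty$ and then $\gamma\downarrow0$. ∎
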